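# THE EXACT ORDER OF GROWTH OF SEQUENTIAL MULTIPLIERS FOR FINITE-DIMENSIONAL MULTI-COMPOSED FUNCTIONS WITH POLYHEDRAL, ANALYTIC OR UNIVARIATE LAYERS, WITH AN APPLICATION TO LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential formulae describe an ε-subgradient of a multi-composed convex function by multipliers that may be unbounded. We determine their possible rates of growth, up to constants and for all layers simultaneously. The spaces are finite-dimensional and ordered componentwise. Each component of a layer is polyhedral, analytic, or an arbitrary closed convex function of one affine form. The ε-subgradient is assumed to be an exact subgradient at some point, and ε is taken as small as possible; both requirements are automatic when $\varepsilon=0$. No qualification condition is imposed. Multipliers of sizes $O(M_i)$ reach accuracy $O(\eta)$ if and only if $\Omega((\eta/M_i)_i)=O(\eta)$, where $\Omega$ is an explicit finite minimum of maxima of compositions of one-dimensional moduli. For polyhedral and analytic data, the least growth has order $\eta^{1-N}$, where $N$ is $1$ or a product of even integers. We apply the result to solvable location problems with range constraints given by planar, polyhedral or $\ell_\alpha$ gauges.

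**Keywords.** Growth of multipliers; Location problems; Multi-composed convex functions; Perturbation approach; Sequential ε-subdifferential calculus.

## 1. Introduction

A multi-composed convex function has the form $f+g\circ h_1\circ\cdots\circ h_p$ (see [1]). The exact chain rule for such a function may fail when no qualification condition holds. The calculus of Hiriart-Urruty and Phelps [2] and Thibault [3], continued in [4, 5, 6], replaces exact multipliers by sequences of approximate ones.

Laghdir, Dali, and Moustaid [7] carried this approach over to the ε-subdifferential of finite sums and of multi-composed functions. All these formulae assert that suitable sequences exist. In finite dimensions, the sequences are unbounded whenever exact multipliers do not exist. It is therefore natural to ask how large the multipliers must be to reach a given accuracy, and in which layers they must be large. By duality, their sizes are the weights that a penalty method has to put on the links between the layers.

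The closest earlier results come from facial reduction [8], which yields both qualification-free calculus rules [9] and error bounds. An error bound gives an upper estimate for the multipliers. Hölder exponents were found by Wang and Pang [10] for convex quadratic systems, by Sturm [11] for linear matrix inequalities, and by Borwein, Li, and Yao [12] for convex polynomial systems. The optimal worst-case exponent in the last setting was recently obtained in [13]. Lourenço [14] and Lindstrom, Lourenço, and Pong [15] derived general upper bounds by composing residual functions along a chain of faces. An optimality criterion for problems regularized in one step is given in [16]. For an individual problem, however, the shortest chain of reductions need not give the true order (see Example 3.1).

The aim of this paper is to give a necessary and sufficient condition for each individual problem. We work in finite dimensions with layers whose epigraphs have a *profile* (Definition 2.1). This covers polyhedral functions, convex analytic functions, and all closed convex functions of one variable, however flat or irregular. We treat an ε-subgradient that is an exact subgradient at some point, with the least admissible ε. We prove that accuracy $O(\eta_n)$ can be reached with multipliers of size $O(M_{i,n})$ in the $i$-th layer if and only if
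$$\Omega\big((\eta_n/M_{i,n})_i\big)=O(\eta_n).$$
The function $\Omega$ is computed by a finite recursion on polyhedral cones, and each of its values is a composition of moduli of the layers. To our knowledge, no such two-sided law was known for arbitrary moduli and arbitrarily many reduction steps.

The upper estimate follows the idea of composing residual functions in [11, 14, 15]. The recursion is of the shortest-path type studied by Knuth [17], and the normal form for analytic functions is essentially due to Schulz [18]. The main new step is the matching lower estimate in Theorem 3.1(b). Nonpolyhedral cones at their apex are not covered (see Remark 3.2).

Section 2 introduces profiles. Section 3 estimates the value of a perturbed problem from both sides and deduces the growth law for sums. Section 4 treats multi-composed functions, and Section 5 is devoted to location problems.

## 2. Preliminaries

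All spaces are finite-dimensional Euclidean spaces, identified with their duals. We denote by $\Gamma(E)$ the set of proper, convex, and lower semicontinuous functions on $E$, by $f^*$ the conjugate of $f$, and by $\delta_D$ the indicator function of $D$. For $\bar x\in\operatorname{dom}f$ and $\varepsilon\ge0$,
$$\partial_\varepsilon f(\bar x)=\{x^*: f(\bar x)+f^*(x^*)-\langle x^*,\bar x\rangle\le\varepsilon\}.$$
The convex cone generated by $A$ is $\operatorname{cone}A$, with $\operatorname{cone}\emptyset=\{0\}$. The polar of a cone $L$ is $L^\circ:=\{w:\langle c,w\rangle\le0\ \ \forall c\in L\}$, and $L^*:=-L^\circ$. We write $s\vee t:=\max\{s,t\}$, and $A\asymp B$ means $cB\le A\le CB$. The letters $c,C$ denote positive constants that may change from line to line.

A convex function $F$ that is finite near $0$ is Lipschitz near $0$. Moreover, $\partial F(0)$ is nonempty and compact, and its support function is $F'(0;\cdot)$. We use the following case of Fenchel duality, and Hoffman's estimate.

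**Theorem 2.1** ([19, Theorem 31.1]). *Let $G$ be proper and convex, let $H$ be finite and sublinear, and suppose that $G+H\ge-\beta$. Then there is a linear function $\ell\le H$ with $G+\ell\ge-\beta$.*

**Theorem 2.2** ([20]). *Given finitely many vectors $a_j$, there is a constant $C$ with the following property. If $r\ge 0$ and $\langle a_j,u\rangle\ge-r$ for all $j$, then some $u'$ with $\|u'-u\|\le Cr$ satisfies $\langle a_j,u'\rangle\ge0$ for all $j$.*

A *modulus* is a continuous, concave, and nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(t)/t\to+\infty$ as $t\downarrow0$. By concavity,
$$\min\{1,\lambda\}\,\omega(t)\le\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t),\qquad\lambda,t\ge0.\tag{2.1}$$
We set $\omega(+\infty):=+\infty$, $\min\emptyset:=+\infty$, and $\max\emptyset:=0$.

**Definition 2.1.** Let $P=(a_j,b_j,\omega_j)_{j\in J}$ be a finite family, where $a_j,b_j\in E$ and $\omega_j$ is a modulus. For $\kappa>0$, put
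$$P(\kappa):=\{u:\ \langle a_j,u\rangle\ge0,\ \ \langle b_j,u\rangle\le\kappa\,\omega_j(\langle a_j,u\rangle)\quad\forall j\in J\}.$$
A closed convex set $D$ has the *profile* $P$ at $z\in D$ if there are $\kappa\ge1$ and a neighbourhood $U$ of $0$ such that
$$P(1/\kappa)\cap U\subseteq(D-z)\cap U\subseteq P(\kappa).$$
A triple is *flat* if $b_j=0$, in which case its modulus plays no role. Otherwise it is *curved*. The profile is *reduced* if some $e\in E$ satisfies $\langle a_j,e\rangle\ge0$ for all triples and $\langle a_j,e\rangle\ge1$ for all curved triples.

The next lemma is the analytic version of the normal form in [18]. We include a proof because directions of infinite order must be allowed.

**Lemma 2.1.** *Let $\rho$ be convex and real analytic near $0\in\mathbb R^d$, with $\rho(0)=0$ and $\nabla\rho(0)=0$. Then there are linear coordinates $u_1,\dots,u_d$, an integer $0\le d'\le d$, and even integers $\nu_1,\dots,\nu_{d'}\ge2$ such that $\rho(u)\asymp\max_{l\le d'}|u_l|^{\nu_l}$ near $0$.*

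*Proof.* Since $\rho$ is convex and nonnegative, the sets $V_k:=\{v:\rho(tv)=O(|t|^k)\text{ as }t\to0\}$ form a decreasing chain of subspaces. Choose a basis $e_1,\dots,e_d$ such that $V_k=\operatorname{span}\{e_l:\nu_l\ge k\}$, where $\nu_l$ is the order of $t\mapsto\rho(te_l)$ at $0$. Number it so that $\nu_l$ is finite exactly for $l\le d'$. The finite orders are even, and $\rho(te_l)$ vanishes near $0$ for $l>d'$.

Write $u=(u',u'')$ accordingly and put $Q(u'):=\max_{l\le d'}|u_l|^{\nu_l}$. Near $0$, convexity gives
$$\rho(u)\le\frac1d\sum_l\rho(d\,u_le_l)\le CQ(u').\tag{2.2}$$
For the reverse inequality, we may assume $d'\ge1$. Let $\Delta_\tau u':=(\tau^{1/\nu_l}u_l)_{l\le d'}$. On a small cube $B$ centred at $0$, regrouping the absolutely convergent Taylor series gives
$$\rho(\Delta_\tau u',u'')=\sum_w\tau^w\rho_w(u),\qquad0<\tau\le1,$$
where $w$ runs over nonnegative multiples of $1/(\nu_1\cdots\nu_{d'})$. By (2.2), $\rho_w=0$ for $w<1$. Hence $\tau^{-1}\rho(\Delta_\tau u',u'')\to\rho_1(u)$ uniformly on $B$ as $\tau\downarrow0$.

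The polynomial $R(u'):=\rho_1(u',0)$ is thus convex and nonnegative near $0$. It is so everywhere, because $R\circ\Delta_\tau=\tau R$. Its zero set is convex, contains $0$, and contains the line through any two of its points. It is therefore a subspace, and it is invariant under $\Delta_\tau$.

If this subspace were nonzero, it would contain an eigenvector $v$ of $\Delta_{1/2}$, that is, a nonzero $v\in\operatorname{span}\{e_l:\nu_l=k\}$ for some finite $k$. Then $\rho(tv)=o(t^k)$ as $t\downarrow0$, and analyticity gives $v\in V_{k+1}$, a contradiction.

Consequently, for small $c_0,c_1>0$, the function $\rho_1$ has a positive minimum on the compact set $\{Q(u')=c_0,\ \|u''\|\le c_1\}\subseteq B$. On this set, $\rho(\Delta_\tau u',u'')\ge c\tau$ for small $\tau$. Since $Q(\Delta_\tau u')=c_0\tau$ there, the lemma follows. □

**Lemma 2.2.** (i) *A profile can be replaced by a reduced one whose curved triples are among the original triples.*

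(ii) *Having a profile is preserved by finite intersections and affine preimages, without introducing new moduli.*

(iii) *Polyhedra and closed convex subsets of $\mathbb R^2$ have a profile at each of their points.*

(iv) *Let $\varphi\in\Gamma(E)$ satisfy*
$$\varphi(z+u)-\varphi(z)-\langle\xi,u\rangle\asymp\max_l|\langle c_l,u\rangle|^{\nu_l}$$
*near $u=0$, for finitely many vectors $c_l$ and numbers $\nu_l>1$. Then $\operatorname{epi}\varphi$ has a profile at $(z,\varphi(z))$ with moduli $t^{1/\nu_l}$. This holds with even integers $\nu_l$ if $\varphi$ is analytic near $z$.*

*Proof.* (i) Suppose that a curved triple has $\langle a_j,\cdot\rangle=0$ on the cone $T:=\{u:\langle a_k,u\rangle\ge0\ \forall k\}$. Replace it by two flat triples with first entries $a_j$ and $-b_j$. This changes no set $P(\kappa)$. After finitely many replacements, each curved triple admits $e_j$ in the current cone $T$ with $\langle a_j,e_j\rangle=1$. Take $e:=\sum e_j$.

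(ii) For an intersection, take the union of the families. For an affine map with linear part $A$, take the triples $(A^{\top}a_j,A^{\top}b_j,\omega_j)$.

(iii) Flat triples suffice for locally polyhedral sets. It remains to consider a boundary point of a planar set with nonempty interior. In suitable affine coordinates centred at that point, the set is locally $\{(u,v):v\ge\gamma(u)\}$, where $\gamma$ is finite and convex and $\gamma(0)=0$. Put
$$a_\pm(u,v):=v\mp\gamma'(0;\pm1)u,\qquad\rho_\pm(s):=\gamma(\pm s)-\gamma'(0;\pm1)s\quad(0\le s\le s_0).$$
Near the origin, the set is described by the two inequalities $\rho_\pm(0\vee\pm u)\le a_\pm(u,v)$. Each $\rho_\pm$ is convex, nonnegative, and $o(s)$.

If $\rho_\pm$ vanishes near $0$, its inequality is a flat triple. Otherwise $\rho_\pm$ is strictly increasing, and its inverse, extended by a constant, is a modulus $\omega_\pm$. The inequality then reads $a_\pm\ge0$, $\pm u\le\omega_\pm(a_\pm)$.

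(iv) Put $a(u,\tau):=\tau-\langle\xi,u\rangle$. Take the flat triple with first entry $a$ and the triples $(a,(\pm c_l,0),t^{1/\nu_l})$. Both inclusions in Definition 2.1 hold for large $\kappa$. The last assertion is Lemma 2.1. □

## 3. Growth of Sequential Multipliers for Finite Sums via a Perturbation Approach

Let $W$ be a Euclidean space, and let $F\in\Gamma(W)$ be finite near $0$, with $F(0)=0$. Let $D_1,\dots,D_m\subseteq W$ have reduced profiles $P_1,\dots,P_m$ at $0$, with common $\kappa$ and $U$. We index all their triples by one set $J$, and $i(j)$ denotes the number of the profile containing the triple $j$.

We perturb the problem of minimizing $F$ on $\bigcap_iD_i$. For $r=(r_1,\dots,r_m)$ with positive entries, the perturbed feasible set is
$$D(r):=\{u\in W:\operatorname{dist}(u,D_i)\le r_i,\ i=1,\dots,m\}.$$
We shall build a cone $L(s)$ of linear forms that are at most $O(s)$ on $D(r)$ near $0$. The form $-a_j$ enters at level $r_{i(j)}$. Once $a_j$ is also present at level $s$, the form $b_j$ enters at level $\omega_j(s)$.

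More precisely, for $t\in(0,+\infty]^J$ and $s\in[0,+\infty)$, put
$$L_t(s):=\operatorname{cone}\big(\{-a_j:r_{i(j)}\le s\}\cup\{b_j:t_j\le s\}\big),$$
$$S_j(t):=\min\{s\ge r_{i(j)}:a_j\in L_t(s)\}.$$
Starting from $t^0_j:=+\infty$, define
$$t_j^{l+1}:=\omega_j(S_j(t^l)),\qquad j\in J.\tag{3.1}$$
Finally, set $t:=t^{|J|}$, $s_j:=S_j(t)$, $L:=L_t$, and
$$\Omega(r):=\min\{s\ge0:\ L(s)\cap(-\partial F(0))\ne\emptyset\}.\tag{3.2}$$
A *chain* is a function $r\mapsto\omega_{j_1}\circ\cdots\circ\omega_{j_l}(r_i)$, where $l\ge0$ and the triples $j_1,\dots,j_l$ are curved.

**Lemma 3.1.** (i) *The function $\Omega$ is a finite minimum of finite maxima of chains.*

(ii) *For small $r$, one has $t_j=\omega_j(s_j)$ for all $j$. If $s_j$ is finite, then $r_{i(j)}\le s_j<t_j$. The finite values of $s_j$, $t_j$, and $\Omega(r)$ tend to $0$ with $r$.*

(iii) *For small $r$, each finite positive value $\Omega(r)$ is the value of a chain with distinct indices.*

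*Proof.* (i) Call $r_{i(j)}$ and $t_j$ the levels of the generators $-a_j$ and $b_j$. The number $S_j(t)$ is the minimum, over all sets of nonzero generators whose cone contains $a_j$, of the maximum of $r_{i(j)}$ and their levels. A similar description holds for (3.2). Nondecreasing functions commute with finite minima and maxima, and these two operations distribute over each other. Induction along (3.1) proves (i).

(ii) Every finite number arising in the first $|J|+1$ steps is a composition of at most $|J|+1$ moduli, evaluated at some $r_i$. These numbers tend to $0$ with $r$. For small $r$, each such number $s$ satisfies $\omega_j(s)>s$ for all $j$.

The map in (3.1) is monotone, so the vectors $t^l$ decrease. If step $l$ changes some coordinate, let $\mu_l$ be the least new value. Suppose that $t_j^{l+1}<t_j^l$. Then $L_{t^l}$ and $L_{t^{l-1}}$ differ at $S_j(t^l)$, and so
$$t_j^{l+1}>S_j(t^l)\ge\mu_l.$$
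Thus the numbers $\mu_l$ increase strictly, and a coordinate that attains $\mu_l$ at step $l$ does not change again. At most $|J|$ steps can therefore produce a change, whence $t^{|J|+1}=t^{|J|}$.

(iii) The cone $L(s)$ changes only at the numbers $r_i$ and at the numbers $t_j$ with $b_j\ne0$. Hence $\Omega(r)$ and every finite $s_j$ are among these numbers. Trace back the relations $t_j=\omega_j(s_j)>s_j$. The levels decrease strictly, so no index is repeated. □

**Lemma 3.2.** *Let $K\subseteq W$ be a finitely generated cone. There is $w\in K^\circ$ such that $\langle a_j,w\rangle\ge1$ whenever $-a_j\in K$ and $a_j\notin K$. If $K\cap(-\partial F(0))=\emptyset$, one can also require $F'(0;w)<0$.*

*Proof.* For each such $j$, Farkas' lemma gives a vector in $K^\circ$ at which $a_j$ takes the value $1$. All these forms $a_j$ are nonnegative on $K^\circ$, so the sum of the vectors has the first property. In the second case, strong separation gives $v\in K^\circ$ with $F'(0;v)<0$. Add a large multiple of $v$. □

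The following estimate is the basis of all later results.

**Theorem 3.1.** *Suppose that $0$ minimizes $F$ on $\bigcap_iD_i$. There is a constant $C$ such that, for all sufficiently small $r$, the number $\Omega(r)$ is finite and*

(a) *$F(u)\ge-C\,\Omega(r)(1+\|u\|)$ for all $u\in D(r)$;*

(b) *$F(u)\le-\Omega(r)/C$ for some $u\in D(r)$ with $\|u\|\le1$.*

*Proof.* Suppose that $\Omega(r)=+\infty$. Apply Lemma 3.2 to $K:=L(s)$ with $s$ large. If $a_j\in K$, then $b_j\in K$, so $\langle a_j,w\rangle=0$ and $\langle b_j,w\rangle\le0$. Otherwise $\langle a_j,w\rangle\ge1$. Since $\omega_j(\lambda)/\lambda\to+\infty$, the point $\lambda w$ belongs to every $P_i(1/\kappa)\cap U$ for small $\lambda>0$. It is then feasible and $F(\lambda w)<0$, a contradiction.

(a) Fix $\rho_0>0$ such that $U$ contains the closed ball of radius $2\rho_0$, and let all $r_i\le\rho_0$. First let $u\in D(r)$ with $\|u\|\le\rho_0$. The nearest point of $D_{i(j)}$ to $u$ lies in $P_{i(j)}(\kappa)$. Hence
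$$-\langle a_j,u\rangle\le Cr_{i(j)},\qquad\langle b_j,u\rangle\le\kappa\,\omega_j\big(\langle a_j,u\rangle+Cr_{i(j)}\big)+Cr_{i(j)}.\tag{3.3}$$

We show that $\langle b_j,u\rangle\le Ct_j$, by induction in the order of increasing finite $s_j$. The vector $a_j$ is a nonnegative combination of the generators of $L(s_j)$. Its coefficients can be bounded independently of $r$, since there are only finitely many sets of generators. A generator $b_k$ of $L(s_j)$ satisfies $s_k<t_k\le s_j$, so the induction hypothesis applies to it. Thus $\langle a_j,u\rangle\le Cs_j$. Now (3.3), (2.1), and $r_{i(j)}\le s_j<t_j$ give the claim.

In the same way, choose $\xi\in\partial F(0)$ with $-\xi\in L(\Omega(r))$, depending only on the set of generators. Then $F(u)\ge\langle\xi,u\rangle\ge-C\Omega(r)$.

If $\|u\|>\rho_0$, apply this estimate to $\lambda u\in D(r)$ with $\lambda:=\rho_0/\|u\|$, and use $F(\lambda u)\le\lambda F(u)$.

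(b) Suppose that no constant works. Since $u=0$ works when $\Omega(r)=0$, there is a sequence $r^n\to0$ with $\Omega(r^n)>0$ and
$$F(u)>-\Omega(r^n)/n\qquad\text{for all }u\in D(r^n),\ \|u\|\le1.\tag{3.4}$$
We omit the index $n$ from now on.

*Step 1: separation of scales.* Pass to a subsequence along which the set $\{j:s_j<+\infty\}$ is fixed. We may also assume that the ratio of any two of the finite numbers $r_i,s_j,t_j,\Omega(r)$ converges in $[0,+\infty]$. Group these sequences into classes of the same order, and choose representatives $\sigma_1,\sigma_2,\dots$ with $\sigma_k=o(\sigma_{k+1})$. Let $\sigma_q:=\Omega(r)$ represent its own class.

Denote by $\alpha_j,\beta_j,\gamma_j$ the class numbers of $r_{i(j)},s_j,t_j$, with $\beta_j=\gamma_j=+\infty$ if $s_j=+\infty$. Then $\alpha_j\le\beta_j$. If $\beta_j$ is finite, then $\beta_j<\gamma_j$, because $\omega_j(s)/s\to+\infty$. For $1\le k\le q$, put
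$$K_k:=\operatorname{cone}\big(\{-a_j:\alpha_j<k\}\cup\{b_j:\gamma_j<k\}\big).$$
We have $K_1=L(0)$, and $K_k=L(\sqrt{\sigma_{k-1}\sigma_k})$ for $k\ge2$ and large $n$. It follows that $a_j\notin K_k$ when $\alpha_j<k\le\beta_j$, and that $K_q$ misses $-\partial F(0)$. Lemma 3.2 gives vectors $w_1,\dots,w_q$, independent of $n$, such that $F'(0;w_q)<0$ and
$$\begin{cases}\langle a_j,w_k\rangle\ge0&\text{if }k>\alpha_j,\\ \langle a_j,w_k\rangle\ge1&\text{if }\alpha_j<k\le\beta_j,\\ \langle b_j,w_k\rangle\le0&\text{if }k>\gamma_j.\end{cases}\tag{3.5}$$

*Step 2: a test point.* For a fixed $\theta\in(0,1)$, to be chosen below, put
$$u:=\sum_{k=1}^q\theta^k\sigma_kw_k,\qquad A_j:=\langle a_j,u\rangle+r_{i(j)}.$$
In this step the constants do not depend on $\theta$, and the inequalities hold for $n\ge n(\theta)$. For $l\le q$,
$$\sum_{k\le l}\theta^k\sigma_k\|w_k\|\le C\theta^l\sigma_l.\tag{3.6}$$
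In particular, the terms with $k\le\alpha_j$ contribute at most $C\theta r_{i(j)}$ in absolute value to $\langle a_j,u\rangle$. Let $\theta$ be small and put $l:=\min\{\beta_j,q\}$. By (3.5),
$$A_j\ge\tfrac12r_{i(j)}+\sum_{\alpha_j<k\le l}\theta^k\sigma_k\ge c\,\theta^l\sigma_l.\tag{3.7}$$
The last inequality comes from the sum if $l>\alpha_j$, and from the first term otherwise.

We claim that
$$\langle b_j,u\rangle\le C\theta\,\omega_j(A_j).\tag{3.8}$$
If $\beta_j\ge q$, then (3.7) gives $\omega_j(A_j)/\sigma_q\to+\infty$, whereas $\|u\|\le C\sigma_q$. So (3.8) holds in this case.

If $\beta_j<q$, then (3.7) and (2.1) give $\omega_j(A_j)\ge c\,\theta^{\beta_j}t_j$. Put $l':=\min\{\gamma_j,q\}\ge\beta_j+1$. By (3.5) and (3.6),
$$\langle b_j,u\rangle\le C\theta^{l'}\sigma_{l'}\le C\theta^{\beta_j+1}t_j.$$
This proves (3.8). We now fix $\theta$ so small that $C\theta\le1/(2\kappa)$ in (3.8).

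*Step 3: distance to the sets $D_i$.* Fix $i$. By (3.7), every triple of $P_i$ satisfies $\langle a_j,u\rangle\ge-r_i$. Theorem 2.2 gives $u'$ with $\|u'-u\|\le Cr_i$ and $\langle a_j,u'\rangle\ge0$ for these triples.

Since $P_i$ is reduced, we can add to $u'$ a large constant multiple of $r_ie$, with $e$ as in Definition 2.1. We obtain a point $u_i$ with $\|u_i-u\|\le C_1r_i$, where $C_1\ge1$. It satisfies $\langle a_j,u_i\rangle\ge0$ for all triples of $P_i$, and $\langle a_j,u_i\rangle\ge A_j$ for the curved ones.

As $A_j\ge r_i/2$, we have $r_i=o(\omega_j(A_j))$. Hence, for the curved triples and large $n$,
$$\langle b_j,u_i\rangle\le\frac1{2\kappa}\omega_j(A_j)+Cr_i\le\frac1\kappa\,\omega_j(\langle a_j,u_i\rangle).$$
Since $u_i\to0$, it follows that $u_i\in P_i(1/\kappa)\cap U\subseteq D_i$.

The sets $D_i$ are convex and contain $0$, so $u/C_1\in D(r)$. Moreover, $u=\theta^q\sigma_q(w_q+o(1))$ and $F$ is Lipschitz near $0$. Therefore
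$$F(u/C_1)=\frac{\theta^q\,\Omega(r)}{C_1}\big(F'(0;w_q)+o(1)\big),$$
which contradicts (3.4). □

We now turn to multipliers. Let $f_0,\dots,f_m\in\Gamma(E)$ with $m\ge1$, let $S:=f_0+\cdots+f_m$, and let $\bar x\in\operatorname{dom}S$.

**Definition 3.1.** For $\eta\ge0$, an *$\eta$-certificate* of $x^*\in\partial_\varepsilon S(\bar x)$ is a family $(x_0^*,\dots,x_m^*)$ such that, for some $\varepsilon_i\ge0$,
$$x_i^*\in\partial_{\varepsilon_i}f_i(\bar x),\qquad\sum_{i=0}^m\varepsilon_i\le\varepsilon+\eta,\qquad\Big\|\sum_{i=0}^mx_i^*-x^*\Big\|\le\eta.$$

The sequential sum rule says that $x^*\in\partial_\varepsilon S(\bar x)$ if and only if $\eta$-certificates exist for all $\eta>0$ (see [7, Theorem 3.1 and Lemma 3.1]). We make the following assumptions.

- $(\mathscr H_1)$ There is $\hat x$ with $x^*\in\partial S(\hat x)$, and $\varepsilon=S(\bar x)-S(\hat x)-\langle x^*,\bar x-\hat x\rangle$.
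- $(\mathscr H_2)$ The function $f_0$ is finite near $\hat x$, and $\operatorname{epi}f_i$ has a profile at $(\hat x,f_i(\hat x))$ for $i=1,\dots,m$.

The number $\varepsilon$ in $(\mathscr H_1)$ is the least one with $x^*\in\partial_\varepsilon S(\bar x)$. If $x^*\in\partial S(\bar x)$, then $(\mathscr H_1)$ holds with $\hat x=\bar x$ and $\varepsilon=0$.

On $W:=E\times\mathbb R^m$, define
$$F(u,\tau):=f_0(\hat x+u)-f_0(\hat x)-\langle x^*,u\rangle+\sum_{i=1}^m\tau_i,$$
$$D_i:=\{(u,\tau):f_i(\hat x+u)-f_i(\hat x)\le\tau_i\}.$$
By Lemma 2.2, the sets $D_i$ have reduced profiles at $0$. Let $\Omega$ be the corresponding function (3.2). By $(\mathscr H_1)$, the point $0$ minimizes $F$ on $\bigcap_iD_i$, so Theorem 3.1 applies.

**Theorem 3.2.** *Assume $(\mathscr H_1)$ and $(\mathscr H_2)$. Let $\eta_n>0$ tend to $0$, and let $M_{i,n}\ge1$, $i=1,\dots,m$. Then the following statements are equivalent.*

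(i) *For all large $n$, there are $O(\eta_n)$-certificates with $\|x_{i,n}^*\|=O(M_{i,n})$, $i=1,\dots,m$.*

(ii) *$\Omega(\eta_n/M_{1,n},\dots,\eta_n/M_{m,n})=O(\eta_n)$.*

*Proof.* Put $\mathcal E(x):=\sum_{i=0}^m[f_i(x)+f_i^*(x_i^*)-\langle x_i^*,x\rangle]$. By $(\mathscr H_1)$,
$$\mathcal E(\bar x)-\varepsilon=\mathcal E(\hat x)-\Big\langle\sum_{i=0}^mx_i^*-x^*,\bar x-\hat x\Big\rangle.$$
Thus the certificates for $(\bar x,\varepsilon)$ and for $(\hat x,0)$ coincide, up to the factor $1+\|\bar x-\hat x\|$ in the accuracy. We may assume that $\bar x=\hat x=0$, $\varepsilon=0$, and $f_i(0)=0$. We omit $n$ and put $r_i:=\eta/M_i$.

(i) $\Rightarrow$ (ii) Take $(u,\tau)$ as in Theorem 3.1(b). For each $i\ge1$, there is $u_i$ with $\|u_i-u\|\le r_i$ and $f_i(u_i)\le\tau_i+r_i$. Hence
$$\tau_i\ge\langle x_i^*,u\rangle-\varepsilon_i-(1+\|x_i^*\|)r_i.$$
Also $f_0(u)\ge\langle x_0^*,u\rangle-\varepsilon_0$. Adding these inequalities and using $\|u\|\le1$, we get
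$$-\frac{\Omega(r)}C\ge F(u,\tau)\ge-\Big\|\sum_{i=0}^mx_i^*-x^*\Big\|-\sum_{i=0}^m\varepsilon_i-\sum_{i=1}^m(1+\|x_i^*\|)r_i.$$
Each term on the right is $O(\eta)$, which proves (ii).

(ii) $\Rightarrow$ (i) Consider the convex function
$$G(u,u_1,\dots,u_m):=f_0(u)-\langle x^*,u\rangle+\sum_{i=1}^mf_i(u_i).$$
We first show that
$$G\ge-C\eta(1+\|u\|)\qquad\text{if }\|u_i-u\|\le r_i\text{ for all }i.\tag{3.9}$$
We may assume that $G<0$ at the point considered. Put $\tau_i:=f_i(u_i)$. Every $f_i$ has an affine minorant, so each term of $G$ is at least $-C(1+\|u\|)$. Since their sum is negative, $\|\tau\|\le C(1+\|u\|)$. Now $(u,\tau)\in D(r)$ and $F(u,\tau)=G$. Theorem 3.1(a) and (ii) give (3.9).

Divide an arbitrary point by $\lambda:=1+\sum_i\|u_i-u\|/r_i$. Then (3.9), convexity, and $G(0)=0$ yield
$$G+C\eta\|u\|+C\sum_{i=1}^mM_i\|u_i-u\|\ge-C\eta$$
everywhere. By Theorem 2.1, there are $z^*$ and $x_1^*,\dots,x_m^*$ with $\|z^*\|\le C\eta$, $\|x_i^*\|\le CM_i$, and
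$$G-\langle z^*,u\rangle-\sum_{i=1}^m\langle x_i^*,u_i-u\rangle\ge-C\eta.$$
Put $x_0^*:=x^*+z^*-\sum_{i\ge1}x_i^*$. Taking the infimum over $u,u_1,\dots,u_m$ gives $\sum_{i=0}^mf_i^*(x_i^*)\le C\eta$. We obtain a $C\eta$-certificate with $\varepsilon_i:=f_i^*(x_i^*)\ge0$. □

Let $\Lambda(\eta)$ be the infimum of $1\vee\max_{1\le i\le m}\|x_i^*\|$ over all $\eta$-certificates.

**Corollary 3.1.** *Assume $(\mathscr H_1)$ and $(\mathscr H_2)$, and suppose that every curved triple has $\omega_j(t)=t^{1/\nu_j}$. Then*
$$\Lambda(\eta)\asymp\eta^{1-N}\qquad(\eta\downarrow0),$$
*where $N$ is the product of the numbers $\nu_j$ over a possibly empty set of curved triples. Moreover, $N=1$ if and only if a $0$-certificate exists.*

*Proof.* Here $0\notin\partial F(0)$, so $\Omega>0$. By Lemma 3.1, $\Omega(s,\dots,s)=s^{1/N}$ for small $s$, with $N$ of the stated form.

Apply Theorem 3.2 with $\eta_n=2^{-n}$ and $M_{i,n}=\eta_n^{1-N}$. Since $\Lambda$ is nonincreasing, we get $\Lambda(\eta)=O(\eta^{1-N})$. If $\Lambda(\eta_n)=o(\eta_n^{1-N})$ along some sequence $\eta_n\to0$, then $M_{i,n}:=2\Lambda(\eta_n)$ would satisfy (i) but not (ii). Finally, a cluster point of bounded $\eta_n$-certificates is a $0$-certificate, because the functions $f_i^*$ are lower semicontinuous. The converse is immediate. □

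**Remark 3.1.** (1) Condition (ii) also constrains sequences of subgradients at nearby points, as used in [3, 6] and [7, Theorem 3.2]. Indeed, $x_i^*\in\partial_{\varepsilon_i}f_i(x_i)$ implies $x_i^*\in\partial_{\varepsilon_i'}f_i(\bar x)$ with
$$\varepsilon_i':=\varepsilon_i+|f_i(x_i)-f_i(\bar x)-\langle x_i^*,x_i-\bar x\rangle|.$$

(2) Suppose that the minimizers of $S-\langle x^*,\cdot\rangle$ form a nonempty bounded set. Then $x^*\in\operatorname{int}\operatorname{dom}S^*$, where $S^*$ agrees with the infimal convolution of the $f_i^*$ (see [19, Theorems 7.4, 16.4, and 27.1]). Hence a $0$-certificate exists for every $\varepsilon$ larger than the least one. In this situation, $(\mathscr H_1)$ is the only case in which sequences can be needed.

**Example 3.1.** In $\mathbb R^3$, let $f_0=0$, and let $f_1,\dots,f_4$ be the indicator functions of
$$\{z\le0\},\qquad\{x^8\le z\},\qquad\{y^2\le z\},\qquad\{x^2\le y\}.$$
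For $\bar x=0$ and $x^*=(1,0,0)$, the recursion gives, for small $r$,
$$\Omega(r)=\max_ir_i\ \vee\ \min\big\{(r_1\vee r_2)^{1/8},\ r_4^{1/2}\vee(r_1\vee r_3)^{1/4}\big\}.$$
Up to constants, one needs either $M_1,M_2\ge\eta^{-7}$, or $M_1,M_3\ge\eta^{-3}$ and $M_4\ge\eta^{-1}$. There is thus no componentwise least growth. The single reduction to $z=0$ already forces $x=0$, but the order $\Lambda(\eta)\asymp\eta^{-3}$ comes from a chain of length two.

**Remark 3.2.** The apex of a Lorentz cone behaves differently. Take the indicator functions of $\{z\le0\}$, $\{y^2\le x\}$, and $\{x^2\le yz,\ y,z\ge0\}$, with $\bar x=0$ and $x^*=(0,1,0)$. A point within distance $s$ of the three sets, with $y\ge2s$, satisfies $y^2/4\le2s+\sqrt{3ys}$. Hence $y=O(s^{1/3})$, and the point $(s^{2/3},s^{1/3},s)$ attains this order. The proof of Theorem 3.2 then gives $\Lambda(\eta)\asymp\eta^{-2}$. So $N=3$, although all defining inequalities have degree at most two.

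## 4. Growth of Sequential Multipliers for Multi-Composed Convex Functions

Let $X,Y_1,\dots,Y_p$ be Euclidean spaces, put $Y_{p+1}:=X$, and let $Y_i$ be ordered by a convex cone $K_i\ni0$. We consider
$$\Phi:=f+g\circ h_1\circ\cdots\circ h_p,$$
where

- $f\in\Gamma(X)$, and $g\in\Gamma(Y_1)$ is $K_1$-nondecreasing;
- $h_i:Y_{i+1}\to Y_i\cup\{+\infty\}$ has a nonempty, closed, and convex epigraph
$$\operatorname{epi}h_i:=\{(y,h_i(y)+k):y\in\operatorname{dom}h_i,\ k\in K_i\};$$
- $h_i$ is $(K_{i+1},K_i)$-nondecreasing for $i<p$.

Every mapping, and every $z^*\in K_i^*$, sends $+\infty$ to $+\infty$. Monotonicity may be understood on the whole space, with $+\infty$ as the largest element. Alternatively, as in [7], it may be required only on the domains, provided that $h_1(\operatorname{dom}h_1)\subseteq\operatorname{dom}g$ and $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}h_{i-1}$ for $i\ge2$.

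For $\bar x\in\operatorname{dom}\Phi$, put $\bar y_{p+1}:=\bar x$ and $\bar y_i:=h_i(\bar y_{i+1})$. Points $\hat y_i$ are obtained from $\hat x$ in the same way.

**Definition 4.1.** An *$\eta$-certificate* of $x^*\in\partial_\varepsilon\Phi(\bar x)$ is a family $(u^*,y_1^*,\dots,y_{p+1}^*,z_1^*,\dots,z_p^*)$ such that, for some $\varepsilon_i\ge0$ with $\varepsilon_0+\cdots+\varepsilon_{p+1}\le\varepsilon+\eta$,
$$\begin{cases}y_1^*\in\partial_{\varepsilon_0}g(\bar y_1),\quad u^*\in\partial_{\varepsilon_{p+1}}f(\bar x),\\ z_i^*\in K_i^*,\quad y_{i+1}^*\in\partial_{\varepsilon_i}(z_i^*\circ h_i)(\bar y_{i+1})\quad(i=1,\dots,p),\\ \|y_i^*-z_i^*\|\le\eta\quad(i=1,\dots,p),\quad\|u^*+y_{p+1}^*-x^*\|\le\eta.\end{cases}$$
Its *size* is $\|y_1^*\|$ in layer $0$, $\|z_i^*\|+\|y_{i+1}^*\|$ in layer $i\in\{1,\dots,p\}$, and $\|u^*\|$ in layer $p+1$.

Following [7], we define on $X\times Y_1\times\cdots\times Y_p$ the sum
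$$S(x,y):=f(x)+g(y_1)+\sum_{i=1}^p\delta_{\operatorname{epi}h_i}(y_{i+1},y_i),\qquad y_{p+1}:=x.\tag{4.1}$$

**Lemma 4.1.** (i) *One has $S(x,y)\ge\Phi(x)$, with equality if $y_i=h_i(y_{i+1})$ for all $i$.*

(ii) *The certificates of Definition 4.1 correspond to the certificates of $(x^*,0)\in\partial_\varepsilon S(\bar x,\bar y)$ for the sum (4.1). The accuracy and the size in each layer are preserved up to constant factors.*

*Proof.* (i) If $S(x,y)$ is finite, monotonicity and downward induction give $y_i\in(h_i\circ\cdots\circ h_p)(x)+K_i$. The inequality follows from the monotonicity of $g$. The case of equality is clear.

(ii) By the description of $\operatorname{epi}h_i$ and the equality $\bar y_i=h_i(\bar y_{i+1})$,
$$(y^*,-z^*)\in\partial_{\varepsilon_i}\delta_{\operatorname{epi}h_i}(\bar y_{i+1},\bar y_i)\iff z^*\in K_i^*\ \text{ and }\ y^*\in\partial_{\varepsilon_i}(z^*\circ h_i)(\bar y_{i+1}).$$
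An approximate subgradient of a summand in (4.1) vanishes in the variables on which that summand does not depend. The sum of all these subgradients therefore has component $u^*+y_{p+1}^*$ in $X$ and component $y_i^*-z_i^*$ in $Y_i$. This proves (ii). □

In particular, $x^*\in\partial_\varepsilon\Phi(\bar x)$ if and only if $\eta$-certificates exist for all $\eta>0$. We can now state the main result of the paper.

**Theorem 4.1.** *Let $\bar x\in\operatorname{dom}\Phi$, $x^*\in\partial\Phi(\hat x)$, and $\varepsilon:=\Phi(\bar x)-\Phi(\hat x)-\langle x^*,\bar x-\hat x\rangle$. Let $\{1,\dots,p\}\subseteq I\subseteq\{0,\dots,p+1\}$, and suppose that*

- *$\operatorname{epi}h_i$ has a profile at $(\hat y_{i+1},\hat y_i)$ for $i=1,\dots,p$;*
- *$\operatorname{epi}g$ has a profile at $(\hat y_1,g(\hat y_1))$ if $0\in I$, and $g$ is finite near $\hat y_1$ otherwise;*
- *$\operatorname{epi}f$ has a profile at $(\hat x,f(\hat x))$ if $p+1\in I$, and $f$ is finite near $\hat x$ otherwise.*

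*Let $\Omega$ be the function associated in Section 3 with the sum (4.1), the summands outside $I$ being collected in $f_0$. Then $\Omega$ is a finite minimum of maxima of compositions of the moduli of the layers. For any positive sequence $\eta_n\to0$ and any $M_{i,n}\ge1$, $i\in I$, the following statements are equivalent.*

(i) *For all large $n$, there are $O(\eta_n)$-certificates of $x^*\in\partial_\varepsilon\Phi(\bar x)$ whose size in each layer $i\in I$ is $O(M_{i,n})$.*

(ii) *$\Omega\big((\eta_n/M_{i,n})_{i\in I}\big)=O(\eta_n)$.*

*Proof.* By Lemma 4.1(i), $(x^*,0)\in\partial S(\hat x,\hat y)$, and $(\mathscr H_1)$ holds with the same $\varepsilon$. The epigraph of each summand indexed by $I$ is an affine preimage of $\operatorname{epi}f$, $\operatorname{epi}g$, or $\operatorname{epi}h_i\times\mathbb R_+$. It has a profile by Lemma 2.2, so $(\mathscr H_2)$ holds.

The functions $f$ and $g$ depend on different variables. Their conjugates therefore add, and collecting both in $f_0$ does not change the certificates. The conclusion follows from Lemma 3.1(i), Theorem 3.2, and Lemma 4.1(ii). □

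**Corollary 4.1.** *Let $\bar x,\hat x,x^*,\varepsilon$ be as in Theorem 4.1. Suppose that each $K_i$ is a nonnegative orthant, and that $h_i$ is a vector of functions in $\Gamma(Y_{i+1})$, defined on the intersection of their domains. Suppose that each of these functions is*

(a) *polyhedral, or*

(b) *real analytic near $\hat y_{i+1}$, or*

(c) *an arbitrary closed convex function of one affine form.*

*Let each of $f$ and $g$ be of type (a) or (c), or be finite near $\hat x$, respectively $\hat y_1$. Then Theorem 4.1 applies.*

*If type (c) is not needed, then the infimum of the numbers $M\ge1$ for which some $\eta$-certificate has size at most $M$ in all layers $i\in I$ is of exact order $\eta^{1-N}$. Here $N$ is $1$ or a product of even integers. In that case, either exact multipliers exist, or every $\eta$-certificate with small $\eta$ has size at least $c/\eta$ in some layer.*

*Proof.* The set $\operatorname{epi}h_i$ is an intersection of affine preimages of the epigraphs of its components. In case (c), the epigraph is an affine preimage of a planar set. Apply Lemma 2.2, and then Corollary 3.1 together with Lemma 4.1(ii). □

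Sums and maxima are polyhedral layers. The corollary therefore covers monotone compositions built with these operations from convex polynomials, log-sum-exp functions, powers, entropies, and arbitrary convex costs of one variable.

**Example 4.1.** Every composition of moduli can occur. Let all spaces be $\mathbb R$ with the usual order. Put $f:=\delta_{(-\infty,0]}$, $g(y):=y$, and $h_p(x):=-\omega_p(x)$ for $x\ge0$. For $i<p$, put $h_i(y):=-\omega_i(-y)$ for $y\le0$. The mappings $h_i$ equal $+\infty$ elsewhere. For $\bar x=x^*=0$ and $I=\{1,\dots,p+1\}$, the recursion gives
$$\Omega(r)=\omega_1\big(r_1\vee\omega_2(r_2\vee\cdots\vee\omega_p(r_p\vee r_{p+1}))\big).$$
If every $\omega_i(t)$ equals $\sqrt t$, the least size in layer $i\le p$ has order $\eta^{1-2^i}$. If every $\omega_i(t)$ equals $t\log(1/t)$ near $0$, it has order $(\log(1/\eta))^i$. In both cases, one sequence attains these orders in all layers.

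**Remark 4.1.** (1) The additional term $\varphi\circ\psi$ of [7] contributes two more summands to (4.1), and it is treated in the same way.

(2) Definition 4.1 charges the whole error of a layer to one number $\varepsilon_i$. The conditions of [7, Theorem 4.1] bound two parts of that error separately, and for $\varepsilon>0$ they are not sufficient.

To see this, use the notation of the special case [7, Corollary 4.1]. Take $X=\mathbb R^3$, $K_0=\mathbb R_+$, $f=\delta_{\mathbb R\times\{0\}^2}$, $\varphi=\delta_{(-\infty,0]}$, and $\psi=\delta_D$, where
$$D:=\{x:x_1\le1,\ x_3\ge0,\ x_2^2\le(1-x_1)x_3\}.$$
Let $\bar x=0$, $\varepsilon=3$, $\gamma=\gamma_0=0$, and $\varepsilon_0=3/\mu_0$. Put
$$x_n=0,\quad x_n^*=(0,-4n,n^2),\quad z_n=(0,n^{-1},n^{-2}),\quad z_n^*=(4,4n,-n^2),$$
and $y_{0,n}=0$, $z_{0,n}=3/n$, $y_{0,n}^*=-z_{0,n}^*=n$. Since $\sup_D\langle z_n^*,\cdot\rangle=4$ and $\langle z_n^*,z_n\rangle=3$, all the conditions hold for $x^*=(4,0,0)$. However, $f+\varphi\circ\psi$ is the indicator function of $(-\infty,1]\times\{0\}^2$, so $x^*\notin\partial_3(f+\varphi\circ\psi)(0)$.

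## 5. Growth of Sequential Multipliers for Constrained Location Problems with Monotonic Gauges

We consider a multifacility version of the model in [21, 7], with range constraints:
$$(\mathscr{LP})\qquad\inf\big\{f_0(x):\ j_{C_i}(A_ix-e_i)\le R_i,\ i=1,\dots,m\big\},$$
$$f_0(x):=j_{C_0}\big(\varphi_1(j_{C_1}(A_1x-e_1)),\dots,\varphi_q(j_{C_q}(A_qx-e_q))\big).$$
Here $j_C(v):=\inf\{\lambda>0:v\in\lambda C\}$, and

- $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ lists the new facilities;
- $A_ix$ is one facility or the difference of two distinct facilities, and $e_i\in\mathbb R^d$;
- $C_1,\dots,C_q\subseteq\mathbb R^d$ are closed convex neighbourhoods of $0$, $1\le m\le q$, and $R_i>0$;
- $\varphi_i:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing;
- $j_{C_0}$ is a finite convex gauge on $\mathbb R^q$ that is nondecreasing on $\mathbb R^q_+$.

The function $f_0$ is finite and convex, so only the range constraints can force unbounded multipliers. For $i=1,\dots,m$, let $f_i$ be the indicator function of $B_i:=\{x:A_ix-e_i\in R_iC_i\}$.

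**Theorem 5.1.** *Suppose that $(\mathscr{LP})$ has a solution $\hat x$. Let $\bar x$ be feasible, put $\varepsilon:=f_0(\bar x)-f_0(\hat x)$, and consider the certificates of $0\in\partial_\varepsilon(f_0+\cdots+f_m)(\bar x)$.*

(i) *Suppose that $d=2$, or that each of $C_1,\dots,C_m$ is a polyhedron or an $\ell_\alpha$ unit ball with $1<\alpha<\infty$. Then the possible growth rates of the multipliers are exactly those given by Theorem 3.2.*

(ii) *If $C_1,\dots,C_m$ are Euclidean unit balls, then $\Lambda(\eta)\asymp\eta^{1-2^\ell}$ for some $\ell\in\{0,\dots,k\}$. For every $k\ge1$ and $d\ge2$, the value $\ell=k$ occurs.*

*Proof.* (i) Planar sets and polyhedra have profiles by Lemma 2.2(iii). The function $\sum_l|v_l|^\alpha$ satisfies the hypothesis of Lemma 2.2(iv), with $\nu_l=2$ where $v_l\ne0$ and $\nu_l=\alpha$ where $v_l=0$. The $\ell_\alpha$ ball is an affine preimage of its epigraph. By Lemma 2.2(ii), the sets $B_i\times\mathbb R_+$ have profiles at $(\hat x,0)$, so Theorem 3.2 applies.

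(ii) An active Euclidean constraint has curved triples with modulus $\sqrt t$. Their first entry is the inward normal of $B_i$, and their second entries are the coordinates of $A_iu$, taken with both signs. This profile is reduced, because $A_i$ is surjective.

Take all $r_i$ equal to a small $s>0$. All finite levels then have the form $\lambda_l:=s^{2^{-l}}$. Let $V_l$ be the span of the vectors $b_j$ with $t_j\le\lambda_l$. We have $V_0=\{0\}$ and $L(\lambda_l)=L(s)+V_l$.

If $V_{l+1}=V_l$, then no $s_j$ equals $\lambda_{l+1}$, so the sequence $(V_l)$ is constant from then on. Each $V_l$ has the form $Z_l\otimes\mathbb R^d$ for a subspace $Z_l\subseteq\mathbb R^k$. The sequence is therefore constant for $l\ge k$. Hence $\Omega(s,\dots,s)=\lambda_\ell$ with $\ell\le k$, and Corollary 3.1 gives the stated order.

For sharpness, we adapt the classical chain of quadratic inequalities (compare [10, 11]). Let $v_i$ be the first coordinate vector of $\mathbb R^d$ for odd $i$, and the second one for even $i$. Put $\hat x_i:=v_1+\cdots+v_i$ and $x_0:=0$. Minimize $\|x_k-\hat x_k-v_{k+1}\|$ subject to
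$$\|x_i-x_{i-1}\|\le1,\qquad\|x_i-\hat x_i-v_i\|\le1\qquad(i=1,\dots,k).$$
By induction on $i$, the only feasible point is $\hat x$. Up to positive factors, the forms $-a_j$ of the $i$-th pair of constraints are $\langle v_i,u_i-u_{i-1}\rangle$ and $-\langle v_i,u_i\rangle$, where $u_0:=0$.

Suppose that $l<k$ and that the forms in $V_l$ involve only $u_1,\dots,u_l$. This is true for $l=0$. Define $w=(u,\tau)$ by $\tau=0$ and
$$u_1=\cdots=u_l=0,\qquad u_{l+1}=2v_{l+2},\qquad u_i=v_i+2v_{i+1}\quad(i\ge l+2).$$
Both forms of the $i$-th pair vanish at $w$ for $i\le l+1$ and equal $-1$ for $i\ge l+2$. Thus $w\in L(\lambda_l)^\circ$, and the curved triples of the pairs $i\ge l+2$ have $a_j\notin L(\lambda_l)$. Hence $V_{l+1}$ involves only $u_1,\dots,u_{l+1}$, and the induction continues.

Moreover, $F'(0;w)=-\langle v_{k+1},u_k\rangle=-2$, so $L(\lambda_l)$ misses $-\partial F(0)$. This holds for every $l<k$, and therefore $\ell=k$. □
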